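# A Short Proof of a Corrected Convergence Bound for the Transfer Restless Multi-Armed Bandit Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of a corrected form of the convergence theorem of Modi, Mary and Moy for their base station switching policy, TLEEM-UCB. A correction is unavoidable: the published hypothesis on the penalty weight contains a division by zero, and with any finite threshold in its place the statement is false. We take the transferred and current observations to follow the same Markov chains, and the exploration coefficient to lie in the range used in the original proof. We then obtain the published bound, with its constants, under three added assumptions: the reward gap is at most the gap between the probabilities of meeting the service constraints; the best arm is unpenalized, or the horizon is at most exponential in the length of its history; and the horizon is not too short when histories are unbalanced. Counterexamples show that none of the three can be deleted. For deterministic rewards, a modified index needs only the third. The proof replaces the spectral concentration theorem used previously by one supermartingale, built from the inequality $1-x\le e^{-x}$.

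**Keywords:** Energy efficiency, upper confidence bound, restless multi-armed bandit, transfer learning, supermartingale.

## 1 Introduction

A cellular network saves energy by putting lightly loaded base stations (BS) to sleep. The best set of active BS depends on unknown traffic statistics, so it has to be learnt. In [1], Modi, Mary and Moy treat each ON/OFF configuration as an arm of a restless multi-armed bandit (MAB). Their upper confidence bound (UCB) policy, TLEEM-UCB, penalizes arms of low energy efficiency (EE) and reuses observations from an earlier period. Their Theorem 1 bounds the expected time spent on a suboptimal arm by a quantity that is logarithmic in the horizon and shrinks as the history grows.

In this work, we look for a simple proof of that bound. We do not prove the statement as printed, because it is vacuous on a literal reading and false on the natural one. We prove the same inequality under three explicit assumptions and show that it fails if any one of them is deleted.

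### 1.1 Related Work

The proof sketched in [1] follows [2], and relies on the regenerative blocks of Tekin and Liu [3]. This approach glues the cycles of an arm into one Markov path and splits a deviation of the empirical mean over the states. It then applies Lezaud's inequality [4], whose proof uses the perturbation theory of operators. The counting of suboptimal plays comes from Auer, Cesa-Bianchi and Fischer [5]. For independent rewards, Shivaswamy and Joachims [6] added historic data to that argument, and the authors of [7] treat adaptively collected histories.

The shortest self-contained analysis of a Markovian UCB policy that we know is due to Moulos [8]. It combines a Doob martingale, a hitting time comparison and Hoeffding's lemma, for rested arms without history. Its exploration coefficient is of the order of a *squared* hitting time, so it does not reach the range allowed in [1], which starts at the order of the inverse spectral gap. In [9], a different restless policy is tuned with the span of the solution of Poisson's equation, the parameter also used here. Simpler proofs of spectral concentration inequalities are now available [10, 11]. They concern an uninterrupted path, so they could replace [4] but would leave the gluing step in place.

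Our proof keeps the case distinction of [5, 6] and the block length estimate of [3]. Its supermartingale is of the type introduced by Donsker and Varadhan [12]; see [13] for a non-asymptotic use. Deriving a Hoeffding inequality from Poisson's equation is an idea of Glynn and Ormoneit [14].

### 1.2 Contributions

- We prove a bound for index policies on restless arms with history (Theorem 1), valid when the exploration coefficient is large enough and the penalty of the better arm leaves enough of its bonus. A single one-step inequality handles the Markov dependence, the interruptions between blocks and the history. No concentration theorem is imported, no path is glued, and no state-by-state decomposition is made.
- We deduce the bound of [1] under assumptions (a)–(c) of Corollary 1. No lower bound on the penalty weight and no independence between arms is needed.
- We show that none of (a)–(c) can be deleted (Proposition 1). For deterministic EE rewards, we give a modified index for which (c) suffices (Corollary 2).

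### 1.3 Paper Structure

Section 2 describes the model and the bound claimed in [1]. Section 3 states the main theorem and applies it to TLEEM-UCB. Section 4 contains the counterexamples and the modified index, and Section 5 concludes. Appendix A gives the whole proof of Theorem 1.

## 2 Methods and Problem Formulation

Table 1 collects the notation.

**Table 1** Main symbols.

| Symbol | Meaning |
|---|---|
| $P^j$, $\pi^j$ | transition matrix and stationary law of arm $j$ |
| $\pi^j_{\min}$, $\pi_{\min}$, $\hat\pi_{\max}$ | $\min_x\pi^j_x$, $\ \min_j\pi^j_{\min}$, $\ \max_{j,x}\max(\pi^j_x,1-\pi^j_x)$ |
| $\Omega^j_{x,z}$, $\Omega^j_{\max}$ | mean hitting time of $z$ from $x$ (zero if $x=z$), and its maximum |
| $\varepsilon^j$, $\varepsilon_{\min}$ | eigenvalue gap of arm $j$, and its minimum over arms |
| $G^j$, $G_{\max}$ | mean EE reward of arm $j$ in state 1, and its maximum over arms |
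| $\mu^j$, $\Delta\mu^i$ | $G^j\pi^j_1$, and $\mu^*-\mu^i$ |
| $H^j$ | number of transferred samples of arm $j$ ($H^j_2$ in [1]) |
| $D^i$ | $1/\pi^i_{\min}+\Omega^i_{\max}+1$ |
| $\sigma(H)$ | $\sum_{k\ge1}(k+H)^{-2}$ |

### 2.1 Network Model

There are finitely many arms, one per BS configuration. The state of an arm is 1 if the service constraints are met and 0 otherwise. Playing an arm for one slot reveals its state and a nonnegative EE reward.

#### 2.1.1 Blocks and Samples

Each arm $j$ has a fixed regenerative state $\zeta^j$. At a *decision*, the controller selects an arm and plays it for one block, made of three sub-blocks. SB1 contains the slots before the first visit to $\zeta^j$. SB2 runs from that visit up to, but excluding, the second visit. SB3 is the second visit.

The *samples* of arm $j$ are the $H^j$ states in its history together with the states seen in its SB2 slots. At a decision, $s^j$ is the number of these samples and $\bar S^j$ is their mean. We write $t$ for the number of SB2 slots played so far on all arms ($n_2$ in [1]). Thus $H^j\le s^j\le t+H^j$. Every block increases $t$, and every block of arm $j$ increases $s^j$.

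#### 2.1.2 Policy Index

TLEEM-UCB selects an arm with the largest index

$$B^j=\bar S^j-Q^j+A^j,\qquad Q^j=\beta M^j\,\frac{\ln(t+H^j)}{s^j},\qquad A^j=\sqrt{\frac{\alpha\ln(t+H^j)}{s^j}}.\tag{1}$$

Here $\alpha>0$ and $\beta\ge0$. The quantity $M^j$ is the largest empirical EE among the arms minus that of arm $j$, and $M_{\max}$ is an upper bound on its values. We set $B^j=+\infty$ when $s^j=0$; no other play is forced.

### 2.2 Problem Formulation

Let $T^i(n)$ be the number of plays of arm $i$ in the first $n$ slots. Let $T^i[N]$ be the total length of the blocks of arm $i$ that start with $t\le N$. Then $T^i(n)\le T^i[n]$. With $*$ the arm maximizing $\mu^j$, the bound of [1, Th. 1] reads

$$\mathbb E\,T^i[N]\le D^i\left(l^++\frac{4}{\pi_{\min}}\,\sigma(H^*)\right),\qquad l^+=\max\left(0,\ \frac{4\alpha\ln(N+H^i)}{(\Delta\mu^i)^2}-H^i\right).\tag{2}$$

In [1], the left side is written with $T^i(n)$ and $N$ is the value of $t$ at slot $n$. Both $N$ and the $H^j$ are treated there as constants. We take them to be deterministic, and cover random values at the end of Appendix A.

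The statement and the appendix of [1] require, respectively,

$$G^j\ge\frac1{\hat\pi_{\max}+\pi^j_1}\quad\text{for all }j,\qquad \alpha-2\sqrt\alpha\,\beta M_{\max}\ge\frac{84\,(2G_{\max}\hat\pi_{\max})^2}{\varepsilon_{\min}}.\tag{3}$$

The statement also requires $\beta$ to exceed a positive multiple of $1/\min_jM^j$. The arm with the best empirical EE has $M^j=0$, so no finite $\beta$ qualifies. We discard this hypothesis.

## 3 Learning Guarantees for the Energy Efficient Network

### 3.1 System Model

The proof is no longer in a slightly more general setting. Arm $j$ may have any finite state space and a score function $f^j$ with values in $[0,1]$. In (1), $\bar S^j$ is replaced by the mean score $\bar f^j$ of the samples, and $Q^j$ may be any nonnegative function of the past.

**Condition 1** *Each $P^j$ is irreducible. Within a block of arm $j$, the next state is drawn from $P^j$, conditionally on the whole past. The history of arm $j$ is a path of length $H^j$ of a chain with the same matrix $P^j$. The first state of each block and of each history is arbitrary.*

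Let $\nu^j=\sum_x\pi^j_xf^j(x)$. By irreducibility, the range of $I-P^j$ consists of the functions with stationary mean zero. Hence Poisson's equation

$$\phi^j-P^j\phi^j=f^j-\nu^j\tag{4}$$

has a solution, to which any constant may be added. Fix $\kappa\ge1/2$ such that every arm has a solution with $0\le\phi^j\le\kappa$.

For TLEEM-UCB everything is explicit. With $\gamma^j=P^j_{0,1}+P^j_{1,0}$,

$$f^j(x)=x,\qquad \nu^j=\pi^j_1=P^j_{0,1}/\gamma^j,\qquad \phi^j(x)=x/\gamma^j,\qquad \kappa=\max_j\frac1{\gamma^j}\le\frac2{\varepsilon_{\min}}.\tag{5}$$

The last inequality holds whether $\varepsilon^j$ is the gap $\gamma^j$ of $P^j$, as in [1], or the gap $\gamma^j(2-\gamma^j)$ of its multiplicative symmetrization, as in [3].

### 3.2 Convergence Analysis of TLEEM-UCB

**Theorem 1** *Assume Condition 1 and $\alpha\ge24\kappa$. Let $N\ge2$ be an integer, let $*$ and $i$ be two arms, and let $0<\Delta\le\nu^*-\nu^i$. Suppose that, at every decision with $t\le N$ and $s^*\ge1$,*

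$$A^*-Q^*\ge\sqrt{\frac{12\kappa\ln(t+H^*)}{s^*}}.\tag{6}$$

*Then, with $l^+$ defined as in (2) with $\Delta$ in place of $\Delta\mu^i$,*

$$\mathbb E\,T^i[N]\le D^i\left(l^++\frac4{(N+H^i+1)^2}+4\sigma(H^*)\right).\tag{7}$$

*Proof* See Appendix A. □

Without history or penalty, (6) is automatic and the right side of (7) is at most $D^i(4\alpha\ln N/\Delta^2+8)$. This is a single-play bound of the kind proved in [3]. For TLEEM-UCB, we obtain the following.

**Corollary 1** *Assume Condition 1 and (3), and let $N\ge2$. TLEEM-UCB satisfies (2) provided that*

- *(a) $0<\Delta\mu^i\le\pi^*_1-\pi^i_1$;*
- *(b) $M^*=0$ at every decision, or $\ln(N+H^*)\le H^*$;*
- *(c) $H^*\le(N+H^i)^2$.*

*Proof* The first part of (3) gives $2G_{\max}\hat\pi_{\max}\ge1$. The second part and (5) then give $\alpha-2\sqrt\alpha\beta M_{\max}\ge42\kappa$. Hence $\alpha\ge42\kappa$ and $\sqrt\alpha-\beta M_{\max}\ge\sqrt{42\kappa}$.

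If $M^*=0$, then (6) is immediate. In the other case of (b), the ratio $u=\ln(t+H^*)/s^*$ is at most 1. So $A^*-Q^*\ge(\sqrt\alpha-\beta M_{\max})\sqrt u$, and (6) holds again.

By (a), Theorem 1 applies with $\Delta=\Delta\mu^i$. By (c), $(N+H^i+1)^{-2}\le(H^*+1)^{-1}\le\sigma(H^*)$. Since $8\le4/\pi_{\min}$, (7) implies (2). □

Assumptions (b) and (c) are mild in the transfer setting. Thirty transferred samples of the best arm give (b) for all $N\le10^{13}$. Assumption (c) holds if $H^i\ge H^*$ or $N\ge\sqrt{H^*}$. The substantial restriction is (a).

### 3.3 Scalability to Larger State Spaces

The arms of [1] have two states, but its hypotheses are phrased for chains with up to $S_{\max}$ states. The factor 2 on the right of (3) then becomes $S_{\max}$, so that $\alpha\ge21S_{\max}^2/\varepsilon_{\min}$. Theorem 1 covers this range too, with $\varepsilon^j$ the gap of the multiplicative symmetrization. The verification below is not used elsewhere.

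Drop the arm index and let $1,\lambda_2,\dots,\lambda_d$ be the eigenvalues of $P$. Kemeny's identity [15] states that, for every $x$,

$$\sum_z\pi_z\Omega_{x,z}=K,\qquad\text{where } K=\sum_{k=2}^d\frac1{1-\lambda_k}.$$

Sum (4) along the chain started at $x$ until it hits $z$, and take expectations. This gives $-\nu\Omega_{x,z}\le\phi(x)-\phi(z)\le(1-\nu)\Omega_{x,z}$. Averaging over $z$ with weights $\pi_z$ shows that all values of $\phi$ lie in an interval of length $K$.

On mean-zero functions in $\ell^2(\pi)$, $P$ has norm $\sqrt{1-\varepsilon}$. Thus $|\lambda_k|\le1-\varepsilon/2$ and $K\le2(d-1)/\varepsilon\le d^2/(2\varepsilon)$. We may therefore take $\kappa=S_{\max}^2/(2\varepsilon_{\min})$, and again $\alpha\ge42\kappa$.

## 4 Results and Discussion

### 4.1 Role of the Added Assumptions

**Proposition 1** *Fix any $\alpha,\beta>0$. For each of (a), (b) and (c), there are a two-arm instance and a horizon $N=n\ge2$ that satisfy Condition 1 and the other two assumptions, but for which $\mathbb E\,T^i(n)$ exceeds the right side of (2). The states are independent over time, the EE rewards are constants $G^j\ge1$, and neither the state laws nor the rewards depend on $\alpha$ or $\beta$.*

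Such chains are aperiodic and have irreducible multiplicative symmetrizations, and $G^j\ge1$ implies the first part of (3). One may take $\beta$ above any finite threshold and then $\alpha$ large enough for (3). Replacing the hypothesis on $\beta$ by a finite threshold therefore does not rescue the published statement.

*Proof* The two arms are independent, and arm $j$ returns $G^j$ in both states.

*Without (a).* Take $(\pi^*_1,G^*)=(\frac14,4)$ and $(\pi^i_1,G^i)=(\frac34,1)$, so that $\Delta\mu^i=\frac14$ and $M^*=0$. Fix $n$ and let $H^*=H^i\to\infty$. During the first $n$ slots, $A^j$ and $Q^j$ tend to 0 and $\bar S^j$ tends to $\pi^j_1$ in probability. Hence $\mathbb E\,T^i(n)\to n$, while the right side of (2) tends to 0.

*Without (b).* Take $(\pi^*_1,G^*)=(\frac34,1)$ and $(\pi^i_1,G^i)=(\frac14,2)$. Then $\Delta\mu^i=\frac14$, (a) holds, $M^*=1$ and $M^i=0$. Fix $H^*=H^i=H\ge1$, and choose $u_0$ such that $1-\beta u+\sqrt{\alpha u}<0$ for all $u\ge u_0$.

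If the history of $*$ is all zeros and that of $i$ is all ones, the first block goes to $i$. With some probability $p>0$, this happens and the SB2 of that block lasts at least $e^{u_0H}$ slots. At every later decision we then have $s^*=H$ and $B^*<0\le B^i$, so $*$ is never played. Hence $\mathbb E\,T^i(n)\ge pn$ for all $n$, while the right side of (2) is $O(\ln n)$.

*Without (c).* Keep the last pair of arms. Fix $n$, fix $H^i$ so large that $l^+=0$, and let $H^*\to\infty$, so that (b) eventually holds. At the first decision, $B^*\to\frac34$ in probability, whereas $B^i\ge1$ with probability at least $4^{-H^i}$. Hence $\liminf\mathbb E\,T^i(n)\ge4^{-H^i}$, while the right side of (2) tends to 0. □

Each failure corresponds to a step in [1, Appendix A]:

- Lezaud's inequality is applied to a multiple of $\mathbb 1\{S=1\}-G^j\pi^j_1$, which is centred only when $G^j=1$. If $G^*=G^i=1$, then (a) holds with equality.
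- The exponent in its equation (23) is the one obtained by squaring $A^*-Q^*$ when $\ln(t+H^*)\le s^*$. The policy does not guarantee this inequality.
- After its equation (26), $\sigma(H^i)$ is replaced by $\sigma(H^*)$, which requires $H^i\ge H^*$.

### 4.2 Performance of a Modified Index

The first two failures come from the index itself: its first term estimates $\pi^j_1$ rather than $\mu^j$, and its penalty can outgrow its bonus. Suppose that the EE reward of arm $j$ in state 1 is the constant $G^j$. Then $G^j\bar S^j$ is the empirical mean of the product of state and reward, so the controller can compute

$$\tilde B^j=G^j\bar S^j-\min\left(Q^j,\tfrac14A^j\right)+A^j.$$

**Corollary 2** *Assume Condition 1, (3), deterministic EE rewards and $N\ge2$. The policy with index $\tilde B^j$ satisfies (2) for every arm $i$ such that $\Delta\mu^i>0$ and (c) holds.*

*Proof* Divide all indices by $G_{\max}$. The scores become $f^j(x)=xG^j/G_{\max}$, and $\phi^j=f^j/\gamma^j$ lies in $[0,\kappa]$ with $\kappa$ as in (5). The exploration coefficient becomes $\alpha/G_{\max}^2$, which is at least $42\kappa$ by (3) and $\hat\pi_{\max}\ge\frac12$. Inequality (6) holds because $(\frac34)^2\cdot42\ge12$. Apply Theorem 1 with $\Delta=\Delta\mu^i/G_{\max}$, which leaves $l^+$ unchanged, and use (c) as in Corollary 1. □

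## 5 Conclusion

In this paper, the convergence bound of TLEEM-UCB has been proved with its published constants under assumptions (a)–(c), none of which can be deleted. The simplification comes from a test function that takes the same value at both ends of a regenerative cycle, so that interruptions cost nothing and the history costs a factor of at most $3/2$. The analysis requires the source and target tasks to share their transition matrices. Transfer between different traffic statistics, which [1] studies by simulation, is not covered.

## Appendix A: Proof of Theorem 1

We use three textbook facts. A nonnegative supermartingale $(Z_k)_{k\ge0}$ satisfies $\mathbb EZ_\tau\le\mathbb EZ_0$ at every finite stopping time $\tau$. It also satisfies $\mathbb P(\exists k: Z_k\ge z)\le\mathbb EZ_0/z$ for $z>0$ (Ville's inequality). In a finite irreducible chain, the mean return time to a state $x$ is $1/\pi_x$.

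**Lemma 1** *Assume Condition 1. For every arm $j$, integer $s\ge1$, real $\delta\ge0$ and either sign,*

$$\mathbb P\left(\text{at some decision, } s^j=s\text{ and }\pm(\bar f^j-\nu^j)\ge\delta\right)\le\tfrac32\,e^{-s\delta^2/(4\kappa)}.$$

*Proof* Drop the index $j$. Replacing $(f,\phi)$ by $(1-f,\kappa-\phi)$ exchanges the signs, so we treat the sign $+$. We may assume $\delta\le1$, since otherwise the event is empty. Put

$$y=f-\nu,\qquad\theta=\frac\delta{2\kappa},\qquad g=1+\theta\phi\in[1,\tfrac32],\qquad w=e^{\theta y-\kappa\theta^2}.$$

By (4), $Pg=g-\theta y$. Also $y-y/g=\theta y\phi/g\le\theta\kappa$. Therefore

$$Pg=g\,(1-\theta y/g)\le g\,e^{-\theta y/g}\le g/w.\tag{8}$$

By (8), along any path $S_1,S_2,\dots$ of the chain, $w(S_1)\cdots w(S_k)\,g(S_{k+1})$ is a nonnegative supermartingale with initial value $g(S_1)$. We use this twice.

- Extend the history by one fictitious transition. Since $1\le g\le\frac32$, the product of $w$ over the history has mean at most $\frac32$.
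- An SB2 starts at $\zeta$ and is followed by $\zeta$, so the two values of $g$ cancel. By optional stopping, the product of $w$ over an SB2 has mean at most 1, conditionally on the past.

Hence the product $Z$ of $w$ over all samples of the arm, read at successive decisions, is a nonnegative supermartingale with initial mean at most $\frac32$. On the event in the lemma, $Z$ reaches at least $e^{s(\theta\delta-\kappa\theta^2)}=e^{s\delta^2/(4\kappa)}$. Ville's inequality concludes the proof. □

*Proof of Theorem 1* Put $\rho(s,m)=\sqrt{12\kappa\ln(m)/s}$. For an integer $m\ge0$, let $V^\pm_j(m)$ be the number of $s\in\{1,\dots,m\}$ for which the event of Lemma 1 occurs with $\delta=\rho(s,m)$. Then

$$\mathbb E\,V_j^\pm(m)\le\frac4{(m+1)^2}.\tag{9}$$

For $m\le1$ this follows from $V^\pm_j(m)\le m$. For $m\ge2$ the lemma gives the smaller bound $m\cdot\frac32m^{-3}$.

Let $m_0=N+H^i$ and $L=4\alpha\ln(m_0)/\Delta^2$. We have $L\ge4$, because $\alpha\ge12$, $m_0\ge2$ and $\Delta\le1$. Let $F$ be the number of decisions with $t\le N$ that select $i$. The values of $s^i$ at these decisions are distinct integers in $[H^i,m_0]$. So at most $\max(0,L-H^i)=l^+$ of them have $s^i\le L-1$.

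Consider any other such decision. It has $s^i>L-1\ge\frac34L$. In particular $B^i$ is finite, so $s^*\ge1$. We claim that

$$\bar f^i\ge\nu^i+\rho(s^i,m_0)\qquad\text{or}\qquad\bar f^*\le\nu^*-\rho(s^*,t+H^*).$$

If both failed, then $Q^i\ge0$, $12\kappa\le\alpha/2$, $1+1/\sqrt2<\sqrt3$ and (6) would give

$$B^i<\nu^i+\sqrt{\frac{3\alpha\ln m_0}{s^i}}<\nu^i+\Delta\le\nu^*<B^*,$$

and $i$ would not be selected.

Distinct decisions selecting $i$ have distinct values of $s^i$ and distinct values of $t$. Counting the first alternative by $s^i$ and the second by $m=t+H^*$ yields

$$F\le l^++V_i^+(m_0)+\sum_{m\ge H^*}V_*^-(m).\tag{10}$$

By (9), $\mathbb EF\le l^++4(m_0+1)^{-2}+4\sigma(H^*)$.

Finally, whether a block is counted in $F$ is known when it starts. Given the past, its three sub-blocks have mean lengths at most $\Omega^i_{\max}$, $1/\pi^i_{\min}$ and 1. Thus $\mathbb E\,T^i[N]\le D^i\,\mathbb EF$, which gives (7). □

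**Remark (random horizon and histories).** Suppose instead that the histories are the SB2 samples of an earlier run on the same chains, stopped at a decision, and that $H^j\ge h^j$ for some constants $h^j$. The product of $w$ over a history has mean at most 1 by optional stopping, so Lemma 1 still holds.

Assume (6) at all decisions up to slot $n$, and let $F$ count the blocks of arm $i$ started by that slot. Inequality (10) holds outcome by outcome with $N=\max(2,n_2)$, where $n_2$ is the value of $t$ at slot $n$. Bounding $V_i^+(m_0)$ by $\sum_{m\ge h^i}V_i^+(m)$ gives

$$\mathbb E\,T^i(n)\le D^i\left(\mathbb E\,l^++4\sigma(h^i)+4\sigma(h^*)\right).$$

## Appendix B: Abbreviations

| Abbreviation | Meaning |
|---|---|
| BS | Base Station |
| EE | Energy Efficiency |
| MAB | Multi-Armed Bandit |
| SB | Sub-Block |
| TLEEM-UCB | Transfer Learning Energy Efficiency Maximization UCB |
| UCB | Upper Confidence Bound |
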